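# Thrifty Voting over Any Number of Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a ballot be when the alternatives are too many to list? We consider voters whose nonnegative, normalized utilities lie in a known linear space of dimension $r$, over an arbitrary finite set of alternatives. For $2\le d\le r/5$, we determine how many bits per voter are needed for distortion $d$ in the worst such domain, up to factors polylogarithmic in $r$. The answer is $r/d^{2/3}$ for deterministic rules, $r/d$ when only the choice of the winner is randomized, and $r/d^2$ in expectation when the query is randomized as well. None of the bounds depends on the number of alternatives. In particular, randomized aggregation can save a polynomial factor, which it cannot do for unrestricted utilities. Our bounds concern communication only, not running time.

## 1 Introduction

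Collective decisions are often made over enormous sets. A city chooses among all affordable bundles of projects, and an AI system that aggregates people's opinions chooses among all the responses it could give. Preferences over such sets are usually modeled with a few features, such as the projects in a bundle or the coordinates of an embedding.

The *distortion* of a voting rule is the worst-case factor by which it falls short of the optimal social welfare [1]. Mandal, Procaccia, Shah, and Woodruff [2] proposed designing the ballot together with the rule, and asked how distortion trades off against ballot length. For unrestricted utilities over $m$ alternatives, Mandal, Shah, and Woodruff [3] settled this up to logarithmic factors. Distortion $d$ takes about $m/d$ bits with deterministic elicitation and about $m/d^3$ bits with randomized elicitation.

These bounds are of little use when $m$ is exponential in the number $r$ of features. A voter can always write down her $r$ parameters using $O(r\log r)$ bits. But the known ways of sending less rely on dropping or sampling coordinates. When features can have either sign, a dropped coordinate can change the value of an alternative in either direction. This leads to our question:

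*If utilities lie in a space of dimension $r$, how many bits per voter does distortion $d$ require?*

### 1.1 Our Results

Table 1 answers the question for all three kinds of rules. The upper bounds hold in every domain of dimension $r$, and each lower bound holds in some such domain. Throughout, $\tilde O$ hides factors polylogarithmic in $r$ alone.

**Table 1:** Bits per voter for distortion $d$, where $2\le d\le r/5$. As in [2], bits are counted in expectation when elicitation is randomized.

| Elicitation | Aggregation | Upper bound | Lower bound |
|---|---|---|---|
| Deterministic | Deterministic | $\tilde O(r/d^{2/3})$ (Theorem 4) | $\Omega\big(r/(d^{2/3}\log r)\big)$ (Theorem 6) |
| Deterministic | Randomized | $O(r\log r/d)$ (Theorem 1) | $\Omega(r/d)$ ([3], Theorem 5) |
| Randomized | Either | $O(r\log r/d^2)$ (Theorem 2) | $\Omega(r/d^2)$ (Theorem 7) |

The second row says that, with randomized aggregation, no domain of dimension $r$ is much harder than an election with $r$ candidates. The other two rows show that this analogy fails for the other kinds of rules. Deterministic rules have exponent $2/3$ in place of $1$, and randomized elicitation has exponent $2$ in place of $3$.

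Mandal et al. [2] asked whether randomized aggregation can help. For unrestricted utilities it saves at most a polylogarithmic factor [3]. We give a domain with $r^2$ alternatives in which it saves a factor of $\Omega(d^{1/3}/\log^2 r)$.

Our main device is a random valuation with an exponential density on the cone of all nonnegative valuations. Its distribution is memoryless, which converts bounds on its size into bounds on ballot length. To bound its size we use recent results on log-concave measures.

### 1.2 Related Work

The closest work is [2, 3]. The survey of Anshelevich et al. [4, Open Problem 5] asks for other settings with interesting communication-distortion tradeoffs. Kempe [5] studies the metric setting. Amanatidis et al. [6] count value queries on top of rankings, rather than bits.

Ge, Kehne, and Vorobeychik [7] obtain distortion bounds that depend only on the dimension, for ranked ballots and nonnegative embeddings. Their projection rule corresponds to the baseline lottery that we use for additive utilities. Ge et al. [8] identify moments of a distribution of linear voters from one or two comparisons per voter. In our model, all voters answer the same query and the profile is adversarial.

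On the geometric side, Bourgain, Lindenstrauss, and Milman [9] proved an entropy estimate like our Lemma 1 for signed functions, with a factor of $\log m$. That factor can be as large as $r$ in our setting, and nonnegativity lets us replace it by $\log r$. Our translation argument follows the proof of the dual Sudakov inequality in [10]; see [11] for a version with an exponential density. Our potential function is the classical barrier of a convex cone [12].

## 2 Model

There is a finite set $A$ of alternatives. A valuation is a function $v:A\to\mathbb R_+$. For $x\in\mathbb R^A$ we write $v(x)=\sum_a x_a v(a)$, and we identify each alternative with a unit vector. Thus $v(x)$ is an expected utility when $x$ is a lottery. Logarithms are to base 2 unless written $\ln$.

**Domains:** For $r\ge2$, a *domain of dimension $r$* is a set $V$ of valuations that spans a space of dimension at most $r$ and satisfies $1/r\le\max_a v(a)\le1$ for all $v\in V$. The rule knows $V$. Unit-sum utilities over $r$ alternatives form such a domain. After scaling each maximum to 1, so do the following:

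- nonnegative utilities that are linear in an embedding of $A$ into $\mathbb R^r$, with coordinates of either sign;
- nonnegative utilities for bundles of $p$ projects with pairwise interactions, where $r=O(p^2)$;
- additive utilities for $r$ items, under any feasibility constraint.

A domain is *additive* if there are $g_1,\dots,g_r:A\to\mathbb R_+$ such that every $v\in V$ has the form $\sum_e v_eg_e$ with all $v_e\ge0$. The last example is additive.

**Voting rule:** We follow [2]. A *query* partitions $V$ into finitely many *compartments*. The elicitation rule chooses one query, possibly at random, and each voter $i$ reports the compartment $P_i$ containing her valuation $v_i$. The aggregation rule sees these reports and the random choices made so far, and returns an alternative, possibly at random.

Let $\mathrm{sw}(x)=\sum_i v_i(x)$ and $\mathrm{OPT}=\max_a\mathrm{sw}(a)$. A rule $f$ is evaluated in two ways.

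1. Its *communication complexity* is $\mathrm C(f)=\mathbb E\log K$, where $K$ is the number of compartments.
2. Its *distortion* $\mathrm{dist}(f)$ is the supremum of $\mathrm{OPT}$ divided by the expected welfare of the winner, over all numbers of voters and all profiles from $V$.

## 3 Upper Bounds

We may assume that $V$ lies in a space $W\subseteq\mathbb R^A$ of dimension exactly $r$ that is spanned by nonnegative functions. To arrange this, clone alternatives and add indicator functions as needed. We discard any alternative on which all of $W$ vanishes. Let $\mathcal C=W\cap\mathbb R_+^A$. Diameters are measured in $\|\cdot\|_\infty$ unless stated otherwise.

All our rules use the same estimate of welfare. Let $\ell_i(a)=\inf_{v\in P_i}v(a)$. The *cautious winner* $\hat a$ maximizes $\sum_i\ell_i(a)$. If $P_i$ has diameter at most $\delta_i$, then

$$\mathrm{sw}(\hat a)\ \ge\ \sum_i\ell_i(\hat a)\ \ge\ \mathrm{OPT}-\sum_i\delta_i. \tag{1}$$

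All proofs appear in the supplementary material.

### 3.1 Deterministic Elicitation, Randomized Aggregation

The next lemma provides a baseline lottery, which plays the role of the uniform lottery in an ordinary election.

**Lemma 1.** *There is a lottery $c$, supported on at most $r+1$ alternatives, with the following properties.*

- *For all $v\in\mathcal C$ and $a\in A$, we have $v(a)\le r\,v(c)$.*
- *For every $\delta>0$, the set $\{v\in\mathcal C:v(c)\le1\}$ can be partitioned into at most $2\exp(O(r\log r/\delta))$ parts of diameter at most $\delta$.*

---
**ALGORITHM 1:** CONECODE$_d$

**Elicitation Rule:**
- Fix the partition of Lemma 1 with $\delta=(d-1)/2$.
- Voter $i$ reports the power of two $\sigma_i$ with $\sigma_i/2<v_i(c)\le\sigma_i$, and the part containing $v_i/\sigma_i$.

**Aggregation Rule:**
- With probability $1/d$, return the cautious winner. Otherwise, draw the winner from $c$.
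---

**Theorem 1.** *In every domain of dimension $r$, and for $2\le d\le r$, CONECODE$_d$ has distortion at most $d$ and communication complexity $O(r\log r/d)$.*

### 3.2 Randomized Elicitation

CONECODE reads the ballots only with probability $1/d$. Tossing that coin before asking the query saves a factor of $d$, and Theorem 7 shows that this is nearly optimal.

**Theorem 2.** *In every domain of dimension $r$, and for $2\le d\le r$, some rule with randomized elicitation has distortion at most $d$ and communication complexity $O(r\log r/d^2)$.*

This rule occasionally asks for a long ballot. In additive domains that can be avoided.

**Theorem 3.** *In every additive domain of dimension $r$, and for $2\le d\le r$, some rule with randomized elicitation has distortion at most $5d$ and never elicits more than $O((1+r/d^2)\log r)$ bits from a voter.*

### 3.3 Deterministic Elicitation, Deterministic Aggregation

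A deterministic rule cannot fall back on $c$. Its ballots must certify that one particular alternative has substantial welfare. We ask voters about short lists of alternatives, in the style of PREFTHRESHOLD [2]. Reporting the top $k$ entries of the support of $c$ certifies only about a $k/r$ fraction of $v(c)$, which leads to the exponent $1/2$. The optimal exponent needs carefully chosen lists of many lengths.

Fix a power of two $k$ with $1\le k\le r$. A *panel* is a list of alternatives, repetitions allowed, whose length is between $k$ and $4r$. A set $U\subseteq\mathcal C$ is *coherent* for a family $\mathcal L$ of panels if, for all $u,u'\in U$ and $D\in\mathcal L$,

$$\sum_{a\in D}u(a)\le|D|^2\qquad\text{and}\qquad |u(a)-u'(a)|\le|D|\ \text{ for all }a\in D.$$

**Lemma 2.** *There is a family $\mathcal L$ of $O(\log^2r)$ panels, one of which contains the support of $c$, such that every coherent set can be partitioned into $\exp(\tilde O(k))$ parts of diameter at most $r^{3/2}/\sqrt k$.*

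Let $\mathrm{top}(v,D)$ be the average of the $k$ largest entries of $v$ on $D$, and let $\tau(v)=\max_{D\in\mathcal L}\mathrm{top}(v,D)/|D|$.

---
**ALGORITHM 2:** PANELCODE$_k$

**Elicitation Rule:**
- Voter $i$ reports the power of two $\sigma_i$ with $\sigma_i/2<\tau(v_i)\le\sigma_i$. Let $u_i=v_i/\sigma_i$.
- For each panel, she reports the positions of the $k$ largest entries of $u_i$, and their values rounded down to multiples of $1/4$.
- The vectors $u\in\mathcal C$ with $\tau(u)\le1$ that give the same panel reports form a coherent set. She reports which of its parts in Lemma 2 contains $u_i$.

**Aggregation Rule:**
- Return the cautious winner.
---

**Theorem 4.** *In every domain of dimension $r$, PANELCODE$_k$ has communication complexity $\tilde O(k)$ and distortion $\tilde O((r/k)^{3/2})$. For every $2\le d\le r^{3/2}$, some fully deterministic rule has distortion at most $d$ and communication complexity $\tilde O(r/d^{2/3})$.*

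## 4 Lower Bounds

We begin with deterministic elicitation. The first bound is due to Mandal, Shah, and Woodruff [3] for unit-sum utilities. We give a short proof for approval utilities, because the next theorem extends the same argument.

**Theorem 5.** *Let $V$ consist of the indicator functions of the nonempty subsets of $r$ alternatives. Every rule $f$ with deterministic elicitation and $\mathrm{dist}(f)\le d$ has $\mathrm C(f)\ge r/(4d)-2$.*

To defeat deterministic aggregation, we build a domain in which a voter can hide two things at once. She can have a few very valuable alternatives, and she can have value zero for any $\Theta(r/\log r)$ others.

**Theorem 6.** *There is a domain of dimension $r$ with $r^2$ alternatives in which every fully deterministic rule $f$ with $\mathrm{dist}(f)\le d$ has $\mathrm C(f)\ge\Omega\big(r/(d^{2/3}\log r)\big)-O(1)$.*

In the domain of Theorem 5, a deterministic query with one compartment has distortion at least $r$. So at least one bit is needed when $d<r$, and Table 1 can omit the additive constants.

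Our last bound already holds for one voter who cares about several independent issues.

**Theorem 7.** *For $1\le d\le r/5$, there is an additive domain of dimension $r$ in which every rule $f$ with $\mathrm{dist}(f)\le d$ has $\mathrm C(f)\ge r/(20d^2)$.*

## 5 Discussion

For linear domains, the dimension determines the worst-case communication-distortion tradeoff up to polylogarithmic factors. Theorem 2 bounds the expected ballot length, and we obtain a matching bound on the maximum length only for additive domains. *Do $\tilde O(1+r/d^2)$ bits in every realization suffice in all domains?*

Our partitions are shown to exist, but we give no efficient way of computing a ballot from them. *Can the same tradeoffs be achieved in polynomial time, given an oracle for linear optimization over $A$?* This would matter most where ballots are filled in by software acting for the voters.

# Supplementary Material

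## A Tools

We use four known results. A *gauge* is a finite, nonnegative, convex, positively homogeneous function.

**Fact 1** ([13, 14], in the form of [15, Theorem 1.2]). There is $\kappa=O(\sqrt{\log r})$, with $\kappa\ge1$, for which the following holds. Let $Y$ be centered with a log-concave density on $\mathbb R^r$, and let $G$ be the centered Gaussian with the same covariance. Then every gauge $g$ satisfies
$$\kappa^{-1}\,\mathbb Eg(G)\le\mathbb Eg(Y)\le\kappa\,\mathbb Eg(G).$$
(The earlier bound $\kappa=O(\log r)$ from [14] would cost only further logarithmic factors.)

**Fact 2** (the slicing theorem [16], in its standard form for densities). A log-concave density on $\mathbb R^q$ with identity covariance is bounded by $C_0^q$, for an absolute constant $C_0$.

**Fact 3** (dual Sudakov inequality [17]). Let $\lambda_1,\dots,\lambda_N$ have Euclidean norm at most 1. A Euclidean ball of radius $\rho$ can be partitioned into $\exp(O(1+\rho^2\log(2N)/\delta^2))$ parts, on each of which every $\langle\lambda_j,\cdot\rangle$ varies by at most $\delta$.

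**Fact 4** (Kashin's theorem, as sharpened in [18]). For $1\le q<m$, there is a subspace of $\mathbb R^m$ of codimension at most $q$ on which $\|z\|_2\le O\big(\sqrt{\log(em/q)/q}\big)\|z\|_1$.

**Exponential valuations.** Call $x\in\mathbb R^A$ *positive* if $z(x)>0$ for all nonzero $z\in\mathcal C$. Fix a Lebesgue measure on $W$ and define
$$\Lambda(x)=\ln\int_{\mathcal C}e^{-z(x)}\,dz.$$
This is finite exactly on the open set of positive $x$, and it is smooth there. Also $\Lambda(tx)=\Lambda(x)-r\ln t$ for $t>0$.

For positive $x$, let $Z_x$ have density $e^{-z(x)-\Lambda(x)}$ on $\mathcal C$. This density is log-concave. The scaling identity shows that $Z_x(x)$ has the Gamma distribution with mean $r$ and second moment $r(r+1)$. For $v\in\mathcal C$ and Borel $B\subseteq\mathcal C$, we have the memoryless property

$$\Pr[Z_x\in v+B]=e^{-v(x)}\Pr[Z_x\in B]. \tag{2}$$

**Lemma 3.** *Let $x$ be positive, and let $\|\cdot\|$ be a seminorm on $W$ with $\mathbb E\|Z_x\|\le w$, where $w>0$. Then $\{v\in\mathcal C:v(x)\le M\}$ can be partitioned into at most $2e^{8Mw/\delta}$ parts of $\|\cdot\|$-diameter at most $\delta$.*

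*Proof.* Let $B=\{z\in\mathcal C:\|z\|\le2w\}$ and $\lambda=8w/\delta$. By Markov's inequality and (2), each translate $\lambda v+B$ with $v(x)\le M$ has probability at least $e^{-\lambda M}/2$. If $\|v-v'\|>\delta/2$, the two translates are disjoint. So a maximal set with pairwise distances greater than $\delta/2$ has at most $2e^{\lambda M}$ members. Assign each $v$ to a member within distance $\delta/2$. ∎

## B Upper Bounds

### B.1 Randomized Rules

*Proof of Lemma 1.* By Fatou's lemma, $\Lambda$ is lower semicontinuous. It is finite at the uniform lottery, so it has a minimizer $c$ among lotteries. Since $\Lambda(c)$ depends only on the functional $z\mapsto z(c)$ on $W$, Carathéodory's theorem lets us take a support of size at most $r+1$.

Write $Z=Z_c$. The derivative of $\Lambda$ at $c$ in direction $a-c$ is $r-\mathbb EZ(a)$. Hence $\mathbb EZ(a)\le r$ for every $a$.

For nonzero $v\in\mathcal C$, (2) gives $\Pr[Z(a)\ge t\,v(a)]\ge e^{-tv(c)}$. Integrating over $t\ge0$ gives $\mathbb EZ(a)\ge v(a)/v(c)$, and the first property follows.

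Now consider the gauge $g(y)=\max(0,\max_a y(a))$. Since $Z\ge0$, we always have $g(\mathbb EZ-Z)\le r$. Apply Fact 1 to $\mathbb EZ-Z$ and then to $Z-\mathbb EZ$, which have the same covariance. This gives $\mathbb Eg(Z-\mathbb EZ)\le\kappa^2r$. Therefore $\mathbb E\|Z\|_\infty\le(1+\kappa^2)r=O(r\log r)$, and Lemma 3 gives the partition. ∎

*Proof of Theorems 1 and 2.* We have $r^{-2}\le v_i(c)\le1$, so $\sigma_i$ takes $O(\log r)$ values. With Lemma 1, this gives the stated ballot length.

The compartment of voter $i$ has diameter at most $\sigma_i(d-1)/2\le(d-1)v_i(c)$. By (1), the expected welfare is at least
$$\frac1d\big(\mathrm{OPT}-(d-1)\,\mathrm{sw}(c)\big)+\frac{d-1}{d}\,\mathrm{sw}(c)=\frac{\mathrm{OPT}}d.$$

For Theorem 2, make all random choices first. If the winner is to come from $c$, ask the query with one compartment. ∎

*Proof of Theorem 3.* Fix a representation of each valuation and discard items with $g_e\equiv0$. Here let $c$ be a lottery maximizing $\sum_e\ln g_e(c)$. Optimality gives $\sum_e g_e(a)/g_e(c)\le r$ for all $a$. In particular, $v(c)\ge r^{-2}$ for $v\in V$.

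Call item $e$ *heavy* for $v$ if $v_eg_e(c)\ge(d/r)v(c)$. There are at most $r/d$ heavy items. The other items together contribute at most $d\,v(c)$ to any $v(a)$.

The query samples each item independently with probability $1/d$. A voter lists her sampled heavy items, each with $v_eg_e(c)$ rounded down to a power of two. If there are more than $1+2r/d^2$ of them, she lists nothing. Each entry takes $O(\log r)$ bits.

Given that a heavy item is sampled, Markov's inequality shows that it is listed with probability at least $1/2$. So for an optimal alternative $a^*$,
$$\mathbb E\,\mathrm{sw}(\hat a)\ge\mathbb E\sum_i\ell_i(a^*)\ge\frac{\mathrm{OPT}-d\,\mathrm{sw}(c)}{4d}.$$
Return $\hat a$ with probability $4/5$, and draw from $c$ otherwise. The expected welfare is at least $\mathrm{OPT}/(5d)$. ∎

### B.2 Deterministic Rules

*Proof of Theorem 4, assuming Lemma 2.* Suppose $\tau(u)\le1$. On a panel $D$, the average entry of $u$ is at most $|D|$, and so is every unreported entry. Reported entries are known to within $1/4$. Thus the sets in Algorithm 2 are indeed coherent.

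Each reported value is at most $k|D|\le4r^2$. Some panel contains the support of $c$, so $1/(4r^4)\le\tau(v_i)\le1$. Hence a ballot takes $\tilde O(k)$ bits.

On the panel $D$ attaining $\tau(u_i)$, the reported values sum to at least $k|D|/2-k/4\ge k|D|/4$. So the average of $\ell_i$ over $D$ is at least $\sigma_ik/4$. Averaging over a uniform panel and a uniform position in it, we obtain
$$\Phi:=\sum_i\ell_i(\hat a)\ \ge\ \frac{k}{4|\mathcal L|}\sum_i\sigma_i.$$
By (1) and Lemma 2,
$$\mathrm{OPT}\le\Phi+\frac{r^{3/2}}{\sqrt k}\sum_i\sigma_i\le\Big(1+4|\mathcal L|(r/k)^{3/2}\Big)\,\mathrm{sw}(\hat a).$$

The distortion is therefore at most $\beta(r/k)^{3/2}$ for some $1\le\beta=\tilde O(1)$. Given $d$, let $k$ be the least power of two that is at least $r(\beta/d)^{2/3}$. If $k\le r$, we are done.

Otherwise $d=\tilde O(1)$. In that case, partition $V$ into parts of diameter $1/(2r^2)$, which takes $O(r\log r)$ bits by the usual volume bound. With $n$ voters we have $\mathrm{OPT}\ge\mathrm{sw}(c)\ge n/r^2$, so (1) gives distortion at most 2. ∎

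### B.3 Proof of Lemma 2

Let $R$ be the power of two with $r\le R<2r$, and let $\mathcal S=\{k,2k,4k,\dots,R\}$. Adding panels only makes coherence more restrictive, so we can build $\mathcal L$ in stages.

We first choose panels under which an exponential valuation has a fair chance of being small at any given alternative. This forces the alternatives into few clusters at every scale. Further panels control the differences between clusters, and a chaining argument combines the scales.

**Step 1: The first panels.** Let $J=\ln(1+2r^2)$. Start with $x=c$ and an empty list $D_s$ for each $s\in\mathcal S$. While some $a\in A$ and $s\in\mathcal S$ satisfy
$$\Lambda\big(x+(r/s^2)a\big)<\Lambda(x)-Jr/s,$$
add $(r/s^2)a$ to $x$ and append $a$ to $D_s$.

Let $T=\sum_s|D_s|/s$. The total weight added to $x$ is at most $rT$. By Lemma 1, $z(x)\le(1+r^2T)z(c)$ on $\mathcal C$. Hence, after each step,
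$$JrT<\Lambda(c)-\Lambda(x)\le r\ln(1+r^2T).$$
This rules out $1<T\le2$. Each step increases $T$ by between $1/R$ and $1$, so the process stops with $T\le1$. In particular, $|D_s|\le s$.

Pad each $D_s$ to length $s$ and put it in $\mathcal L$. Also add the panel $D_0$ containing $\lceil rc_a\rceil$ copies of each $a$. Its length is between $r$ and $2r+1$. Every member $u$ of a coherent set now satisfies

$$u(x)\le\frac{|D_0|^2}{r}+\sum_{s\in\mathcal S}\frac r{s^2}\,s^2\le M:=(9+|\mathcal S|)\,r. \tag{3}$$

From now on, $Z=Z_x$ for the final $x$, and $G$ is the centered Gaussian on $W$ with the covariance of $Z$. Since $Z(a)\le rZ(c)\le rZ(x)$, we have $\mathbb EZ(a)^2\le2r^4$.

The stopping condition says that $\mathbb Ee^{-(r/s^2)Z(a)}\ge e^{-Jr/s}$. The left side is at most $\Pr[Z(a)\le2Js]+e^{-2Jr/s}$. Because $Jr/s\ge\ln2$, we conclude that

$$\Pr[Z(a)\le2Js]\ge e^{-2Jr/s}\qquad\text{for all }a\in A,\ s\in\mathcal S. \tag{4}$$

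**Step 2: Clustering the alternatives.**

**Claim 1.** *For each $s\in\mathcal S$, the set $A$ can be partitioned into $\exp(\tilde O(r/s))$ clusters such that every cluster $B$ satisfies*
$$\max_{b,b'\in B}\mathbb EZ(b-b')\le1\qquad\text{and}\qquad\mathbb E\max_{b,b'\in B}G(b-b')=\tilde O(s).$$

*Proof.* Put $\epsilon=2Js$ and $j=2Jr/s$. Let $Z^a$ be $Z$ conditioned on $Z(a)\le\epsilon$. It has a log-concave density. Let $\mu_a$ be its mean, which is positive at every alternative. Let $\Sigma_a$ be its covariance, and let $G_a$ be the centered Gaussian with covariance $\Sigma_a$.

*A first partition.* Consider the gauge $g(y)=\max(0,\max_b\{-y(b)/\mu_a(b)\})$. Since $Z^a\ge0$, we have $g(Z^a-\mu_a)\le1$. So Fact 1 gives $\mathbb Eg(G_a)\le\kappa$.

Let $t=\lceil16\kappa^4\rceil$, and let $Y$ be the average of $t$ independent copies of $Z^a-\mu_a$. It is log-concave with covariance $\Sigma_a/t$, so Fact 1 gives $\mathbb Eg(Y)\le\kappa^2/\sqrt t\le1/4$. Hence $Y+\mu_a\ge\mu_a/2$ pointwise with probability at least $1/2$.

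Now let $\bar Z$ be the average of $t$ independent copies of $Z$, and define the event
$$\mathcal E_a=\{\bar Z(a)\le\epsilon\ \text{ and }\ \bar Z\ge\mu_a/2\text{ pointwise}\}.$$
Conditioning on all $t$ copies being at most $\epsilon$ at $a$, and using (4), we get $\Pr[\mathcal E_a]\ge e^{-jt}/2$. If $\mathcal E_a$ and $\mathcal E_b$ both occur, then $\mu_a(b)\le2\bar Z(b)\le2\epsilon$.

Repeatedly pick an unassigned alternative $a$, and form the class $B_a$ of all unassigned $b$ with $\mu_a(b)\le2\epsilon$. This class contains $a$. The events $\mathcal E_a$ of the picked alternatives are pairwise disjoint, so there are at most $2e^{jt}$ classes.

Fix a class $B_a$, and let $g'(y)=\max(0,\max_{b\in B_a}y(b))$. We always have $g'(\mu_a-Z^a)\le2\epsilon$. By Fact 1 and the symmetry of $G_a$,

$$\mathbb E\max_{b,b'\in B_a}G_a(b-b')\le4\kappa\epsilon. \tag{5}$$

*Passing from $G_a$ to $G$.* Choose coordinates on $W$ in which $Z$ has identity covariance. Evaluation at $b$ is then the inner product with a vector, also denoted $b$, of norm at most $2r^2$. Also $0\le\mathbb EZ(b)\le2r^2$.

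Let $\eta=1/(6eC_0)$. Let $F$ be the span of the eigenvectors of $\Sigma_a$ with eigenvalue at most $\eta^2$. Write $q=\dim F$, and let $\Pi$ be the orthogonal projection onto $F$.

Suppose $q\ge1$. By Markov's inequality, $\Pi Z^a$ lies with probability at least $1/2$ in a fixed ball of radius $\eta\sqrt{2q}$. This ball has volume at most $(6\eta)^q$. By (4), $\Pi Z$ lies in it with probability at least $e^{-j}/2$. Fact 2 gives $e^{-j}/2\le(6\eta C_0)^q=e^{-q}$. So in all cases $q\le j+1$.

Subdivide $B_a$ into $r^{O(j+1)}$ clusters, on each of which $\Pi b$ has Euclidean diameter at most $1/r$ and $\mathbb EZ(b)$ varies by at most 1. The component $\Pi G$ then contributes at most $\mathbb E\|G\|_2/r\le1$ to the expected maximum in the claim.

The other component has covariance $I-\Pi\preceq\Sigma_a/\eta^2$. By Jensen's inequality and (5), it contributes at most $4\kappa\epsilon/\eta=\tilde O(s)$. The total number of clusters is $2e^{jt}r^{O(j+1)}=\exp(\tilde O(r/s))$. ∎

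**Step 3: Panels for differences.**

**Claim 2.** *Let $\mathcal F$ be a set of differences $\Delta=a-b$ of alternatives, each with $\mathbb EZ(\Delta)^2\le w^2$, where $w\ge k$. We can add $O(\log r)$ panels so that, for every $\delta'>0$, each coherent set can be partitioned into*
$$\exp\Big(\tilde O\big(1+r^2w\log(2|\mathcal F|)/\delta'^2\big)\Big)$$
*parts, on each of which $u(\Delta)$ varies by at most $\delta'$ for every $\Delta\in\mathcal F$. The same conclusion holds with $w=r$ when $\mathcal F$ is any set of alternatives.*

*Proof.* View $\mathcal F$ as a set of functionals on $W$ and work in their span, which we may assume is nonzero.

*A spanning list.* We use a volumetric spanner, as in [19]. Choose $\Delta_1,\dots,\Delta_{2r}\in\mathcal F$, with repetitions, to maximize the determinant of $Q=\sum_l\Delta_l\Delta_l^\top$. Take any $\Delta\in\mathcal F$ and put $Q'=Q+\Delta\Delta^\top$. Removing one vector $y$ of these $2r+1$ multiplies $\det Q'$ by $1-y^\top Q'^{-1}y$.

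The numbers $y^\top Q'^{-1}y$ sum to at most $r$. By maximality, the smallest belongs to $\Delta$, so it is at most $1/2$. The Sherman–Morrison formula then gives $\Delta^\top Q^{-1}\Delta\le1$. Taking $\lambda_l=\Delta_l^\top Q^{-1}\Delta$, we get
$$\Delta=\sum_l\lambda_l\Delta_l\quad\text{with}\quad\|\lambda\|_2\le1.$$
By Fact 3, it now suffices to ensure that any $u,u'$ in a coherent set satisfy

$$\sum_{l=1}^{2r}\big((u-u')(\Delta_l)\big)^2=\tilde O(r^2w). \tag{6}$$

If $\mathcal F$ is a set of alternatives, add the panel $(\Delta_1,\dots,\Delta_{2r})$. The sum is then at most $8r^3$, as required.

*Sampling the differences.* Otherwise, add the panel of all $4r$ endpoints of the $\Delta_l$. It ensures that $|(u-u')(\Delta_l)|\le8R$ for all $l$.

Let $\|z\|_*=\max_l|z(\Delta_l)|$. Fact 1 and the bound on a maximum of $2r$ Gaussians give
$$\mathbb E\|Z\|_*\le w+\kappa\,\mathbb E\|G\|_*=\tilde O(w).$$
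Fix $h\in\mathcal S$. By Lemma 3, there is a set $\mathcal N$ with $1+\ln|\mathcal N|=\tilde O(rw/h)$ such that every $u\in\mathcal C$ satisfying (3) is within $\|\cdot\|_*$-distance $h$ of $\mathcal N$.

For each difference $y$ of two members of $\mathcal N$, let $X_y=\{l:|y(\Delta_l)|>6h\}$. A list of $h$ independent uniform indices misses $X_y$ with probability at most $e^{-h|X_y|/(2r)}$. By a union bound, some list $I_h$ of $h$ indices meets every $X_y$ of size at least
$$\frac{2r}{h}\big(2\ln|\mathcal N|+1\big)=\tilde O(r^2w/h^2).$$
Add the panel of the $2h$ endpoints of the $\Delta_l$ with $l\in I_h$.

Take $u,u'$ in a coherent set, and choose $y$ with $\|u-u'-y\|_*\le2h$. For $l\in I_h$, coherence gives $|(u-u')(\Delta_l)|\le4h$, so $l\notin X_y$. Thus $|X_y|=\tilde O(r^2w/h^2)$. Every index with $|(u-u')(\Delta_l)|>8h$ belongs to $X_y$.

Do this for every $h\in\mathcal S$, and group the terms of (6) by magnitude. Their sum is at most
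$$2r(8k)^2+\sum_{h\in\mathcal S}(16h)^2\cdot\tilde O(r^2w/h^2)=\tilde O(r^2w),$$
where we used $k\le r$ and $k\le w$. ∎

**Step 4: Chaining.** Choose a representative of each cluster in Claim 1. Let $\pi_s(a)$ be the representative of the cluster of $a$ at scale $s$. Write

$$a=\pi_R(a)+\sum_{s\in\mathcal S,\ s<R}\big(\pi_s(a)-\pi_{2s}(a)\big)+\big(a-\pi_k(a)\big). \tag{7}$$

Let $\delta'=r^{3/2}/\big(\sqrt k\,(|\mathcal S|+1)\big)$. For each of the $|\mathcal S|+1$ terms, we partition a coherent set into $\exp(\tilde O(k))$ parts on which the value of that term varies by at most $\delta'$, for all $a$.

- *The first term* ranges over $\exp(\tilde O(1))$ alternatives. Claim 2 with $w=r$ gives $\exp(\tilde O(1+r^3/\delta'^2))=\exp(\tilde O(k))$ parts.

- *The term at scale $s$* ranges over $\exp(\tilde O(r/s))$ differences. By Claim 1, $Z(a-\pi_s(a))$ has mean at most 1 in absolute value and standard deviation $\tilde O(s)$. The same holds at scale $2s$. So Claim 2 applies with $w=\tilde O(s)$, and again gives $\exp(\tilde O(1+r^3/\delta'^2))$ parts.

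- *For the last term*, let $\|z\|_0=\max_a|z(a-\pi_k(a))|$. Within one cluster, the maximum of $|G(a-\pi_k(a))|$ has mean $\tilde O(k)$, and each of these Gaussians has standard deviation $\tilde O(k)$. Gaussian concentration and a union bound over the $\exp(\tilde O(r/k))$ clusters give $\mathbb E\|G\|_0=\tilde O(\sqrt{rk})$. By Fact 1, $\mathbb E\|Z\|_0\le1+\kappa\,\mathbb E\|G\|_0=\tilde O(\sqrt{rk})$. Lemma 3 and (3) now give $\exp(\tilde O(1+r\sqrt{rk}/\delta'))=\exp(\tilde O(k))$ parts.

The common refinement has $\exp(\tilde O(k))$ parts. By (7), each has diameter at most $r^{3/2}/\sqrt k$. We used $O(\log^2r)$ panels in total, which proves Lemma 2. ∎

## C Lower Bounds

### C.1 Deterministic Elicitation

Consider a finite domain and a rule with deterministic elicitation and distortion at most $d$. For a compartment $P$ and a lottery $p$, define
$$\gamma(P,p)=\mathbb E_{a}\max_{v\in P}\big(v(a)-d\,v(p)\big),$$
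where $a$ is uniform in $A$.

**Lemma 4.** *There is a lottery $p$ with $\gamma(P,p)\le0$ for every compartment $P$. If aggregation is deterministic, there is a lottery $p$ with $\mathbb E_{b\sim p}\,\gamma(P,b)\le0$ for every $P$.*

*Proof.* Let $\nu$ be a rational distribution over compartments. Take an electorate whose reports have distribution $\nu$, and let $o$ be the lottery returned by the rule.

For any $a$, give each voter the valuation in her compartment that maximizes $v(a)-d\,v(o)$. The reports do not change, so $\mathrm{sw}(a)\le d\,\mathrm{sw}(o)$. Averaging over $a$ gives $\mathbb E_{P\sim\nu}\gamma(P,o)\le0$.

By continuity, $\min_o\mathbb E_{P\sim\nu}\gamma(P,o)\le0$ for every distribution $\nu$. Since $\gamma(P,\cdot)$ is convex and continuous, the minimax theorem gives the first statement. If aggregation is deterministic, the minimum can be restricted to single alternatives. The minimax theorem for finite games then gives the second. ∎

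In the next two proofs, $s=\lceil\log K\rceil+1$. Thus $1/(2K)\ge2^{-s}$ and $\mathrm C(f)\ge s-2$. For a set $S$, we write $p(S)$ for its probability under $p$.

*Proof of Theorem 5.* Take $p$ from the first part of Lemma 4. Let $S$ be the set formed by $s$ independent uniform alternatives. With probability at least $1/2$, we have $p(S)\le2s/r$. So for some compartment $P$, the event that $\mathbf 1_S\in P$ and $p(S)\le2s/r$ has probability at least $2^{-s}$.

Let $X$ be the union of the sets $S$ in this event. Then $(|X|/r)^s\ge2^{-s}$, so $|X|\ge r/2$. Using only these sets in the definition of $\gamma$, we get
$$0\ge\gamma(P,p)\ge\frac12-\frac{2ds}{r}.$$
Hence $s\ge r/(4d)$. ∎

*Proof of Theorem 6.* Let $|A|=m=r^2$. By Fact 4, there is a subspace $H\subseteq\mathbb R^A$ of codimension at most $r-1$ on which $\|z\|_2\le\theta\|z\|_1$. Here $\theta=C_1\sqrt{\ln r/r}$ for an absolute constant $C_1\ge1$. Put $\rho=1/(4\theta^2)=\Theta(r/\log r)$, and note that $\rho\le r$. The domain consists of all nonnegative functions in $\mathrm{span}(\mathbf 1,H^\perp)$ with maximum 1.

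*Interpolation.* This step is the dual certificate argument from compressed sensing [20]. Let $I\subseteq A$ with $|I|\le\rho$. For $z\in H$, we have $\|z_I\|_1\le\sqrt\rho\,\theta\|z\|_1=\|z\|_1/2$. It follows that $\|z_I\|_2\le2\theta\|z_{A\setminus I}\|_1$.

Given $g\in\mathbb R^I$ with $\|g\|_2^2\le\rho$, the functional $z_{A\setminus I}\mapsto-\langle g,z_I\rangle$ is therefore well defined on the projection of $H$. Its norm with respect to $\ell_1$ is at most 1. By the Hahn–Banach theorem, some $y\in H^\perp$ equals $g$ on $I$ and lies in $[-1,1]$ elsewhere.

*The hard valuations.* Let $t=\lfloor\rho/2\rfloor$. If $4s>t$, the theorem already holds. Otherwise put $\lambda=\sqrt{t/s}\ge2$.

Take disjoint sets $S,T$ with $1\le|S|\le s$ and $|T|\le t$. Interpolate the values $\lambda-1$ on $S$ and $-1$ on $T$. This is possible because $s+t\le\rho$ and $s\lambda^2+t\le\rho$. The valuation $v_{S,T}=(\mathbf 1+y)/\lambda$ equals 1 on $S$, equals 0 on $T$, and lies in $[0,2/\lambda]$ elsewhere. Restrict the rule to these finitely many valuations, and take $p$ from the second part of Lemma 4.

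*A large compartment.* Independently draw $a_1,\dots,a_s$ uniformly and $b_1,\dots,b_t$ from $p$. Let $S$ and $T$ be the resulting sets. Call the draw *good* if $S\cap T=\emptyset$ and $p(S)\le4s/m$. It fails to be good with probability at most $st/m+1/4\le1/2$. So for some compartment $P$, the event that the draw is good and $v_{S,T}\in P$ has probability at least $2^{-s}$. Fix one outcome $(S_0,T_0)$ in this event.

Let $X$ be the set of pairs $(a,b)$ such that some $v\in P$ has $v(a)=1$ and $v(b)=0$. On the event, the $s$ independent pairs $(a_l,b_l)$ with $l\le s$ all lie in $X$. So a pair with $a$ uniform and $b\sim p$ lies in $X$ with probability at least $1/2$.

Let $Y$ be the set of alternatives at which some $v\in P$ vanishes. On the event, all of $b_1,\dots,b_t$ lie in $Y$. So $p(Y)^t\ge2^{-s}$, and $p(A\setminus Y)\le s/t$.

The quantity $\max_{v\in P}(v(a)-d\,v(b))$ is at least 1 when $(a,b)\in X$, and at least 0 when $b\in Y$. In all other cases it is at least $-d\,v_{S_0,T_0}(b)$. Therefore
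$$0\ \ge\ \mathbb E_{b\sim p}\,\gamma(P,b)\ \ge\ \frac12-d\left(\frac2\lambda\cdot\frac st+\frac{4s}m\right)\ \ge\ \frac12-6d\left(\frac st\right)^{3/2},$$
where the last step uses $m\ge t^2$. Hence $s\ge t/(12d)^{2/3}$, which proves the theorem. ∎

### C.2 Randomized Elicitation

*Proof of Theorem 7.* Let $L=\lceil4d\rceil\le5d$ and $q=\lfloor r/L\rfloor\ge r/(10d)$. There are $q$ issues with $L$ options each, so $A=[L]^q$. For $u\in A$, let $v_u(a)$ be the fraction of issues on which $a$ agrees with $u$. These valuations form an additive domain with $qL\le r$ items.

Take one voter with valuation $v_u$, where $u$ is uniform. Then $\mathrm{OPT}=1$. For each fixed $a$,
$$\mathbb E\,e^{q\,v_u(a)}=\left(1+\frac{e-1}{L}\right)^q\le e^{2q/L}.$$

Fix all random choices of the rule. Its winner $\hat a$ then takes at most $K$ values, so Jensen's inequality gives
$$q\,\mathbb E\,v_u(\hat a)\le\ln\mathbb E\,e^{q\,v_u(\hat a)}\le\ln K+\frac{2q}{L}.$$
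Averaging over the random choices and using the distortion guarantee, we get $q/d\le\mathbb E\ln K+q/(2d)$. Hence $\mathrm C(f)\ge q/(2d)\ge r/(20d^2)$. ∎
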